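\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\viol}{viol}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\NEXP}{\mathrm{NEXP}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Computing the Split Rank is NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that deciding whether a rational polyhedron has split rank at most a given number is complete for nondeterministic exponential time, even for polytopes in the unit cube that contain no integer point. We also construct polytopes in $\R^n$, defined by $O(n)$ inequalities with bounded coefficients, for which an intermediate split closure has $2^{2^{\Omega(n)}}$ facets.
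\end{abstract}
\maketitle

\section{Introduction}
Let $P\subseteq\R^n$ be a rational polyhedron, given by a linear system of binary encoding length $L$, and let $P_I=\conv(P\cap\Z^n)$. For $\pi\in\Z^n\setminus\{0\}$ and $\pi_0\in\Z$, the \emph{split} $(\pi,\pi_0)$ deletes the open strip $\pi_0<\pi^\top x<\pi_0+1$ from $P$. An inequality valid for what remains is a \emph{split cut}, and the \emph{split closure} $\SC(P)$ is the set of points satisfying all split cuts. It is again a rational polyhedron~\cite{CKS}. We write $\SC^r(P)$ for the result of $r$ such \emph{rounds}. The \emph{split rank} of $P$ is the smallest $r$ with $\SC^r(P)=P_I$.

The split rank is a small number. It is at most $n$ when $P\subseteq[0,1]^n$~\cite{Balas98}, and Bhardwaj and Narayanan recently proved that it is always $O((L+1)^9)$~\cite[Theorem~1]{BNrank}. They also showed that this many rounds suffice when all cuts and splits are restricted to polynomial encoding length~\cite[Proposition~1]{BNrank}. Thus the sequence of split closures is short, and both of its ends are described by short inequalities. We ask how complicated the closures in between can be, and how hard it is to tell where the sequence stops.

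The earlier hardness results we know of concern a single round. Separation is NP-hard for the Chv\'atal--Gomory closure~\cite{Eis99} and for the split closure~\cite{CapL03}. Lee~\cite{Lee19} proved that it is NP-hard to decide whether the split closure of a polytope in the cube is empty. Bhardwaj and Narayanan found tetrahedra whose split closures have exponentially many facets in the input length, and gave a polynomial separation algorithm in fixed dimension~\cite[Theorems~1.1 and~1.6]{BNfixed}. Since the rank measures the depth of a proof and is polynomially bounded, one might expect to compute it in polynomial space, as one can the depth of a resolution refutation~\cite{Chan13}. The following theorem rules this out unless $\mathrm{PSPACE}=\NEXP$.

\begin{theorem}\label{thm:main}
Given a rational polyhedron $P$ and an integer $r$, deciding whether the split rank of $P$ is at most $r$ is $\NEXP$-complete. The problem remains $\NEXP$-hard when $P\subseteq[0,1]^n$ and $P_I=\varnothing$.
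\end{theorem}

Since $\mathrm{NP}\ne\NEXP$~\cite{SFM78}, it follows without any unproved assumption that the split rank cannot be computed in polynomial time, and that the problem in Theorem~\ref{thm:main} is not in NP. For comparison, if only the coordinate splits of the cube are allowed, then the $r$th closure is the projection of a linear program of size $(2n)^rL^{O(1)}$~\cite{Balas98}, so its emptiness can be decided in deterministic exponential time. In Section~\ref{sec:size} we show that the intermediate split closures can have doubly exponentially many facets. We also show that reaching $P_I$ in the minimum number of rounds can require a split with exponentially many bits.

\subsection*{Idea of the proof}
The reduction produces a polytope $P$ and a number $K$. The first $K$ rounds carry out an exponentially long computation, and round $K+1$ guesses an exponentially long word.

For the computation, we use the doubling recursion of Savitch~\cite{Sav70}: a path of length $2^j$ has a midpoint, and each half is a path of length $2^{j-1}$. A split closure is an intersection over all splits, so two different splits can check the two halves in the same round and in the same variables. As in the lower bound of Fischer and Rabin for real addition~\cite{FR74}, a real variable may hold exponentially many bits. In this way the projection of $\SC^K(P)$ becomes a polytope $Q\subseteq\R^5$ defined by a linear program of exponential size. The main task is to show that no other splits, however large, give a shortcut.

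The linear program also defines a polygon $\Pi$ above the parabola $w=t^2$, which touches the parabola exactly when the given instance has a solution (Figure~\ref{fig:parabola}). The digits of the touching point spell out the solution. A quadratic function is used to detect integrality in the same way by Pardalos and Vavasis~\cite{PV91} and Matsui~\cite{Mat96}. To find the touching point in one round, we use a geometric mechanism that appears in the tetrahedra of~\cite[Section~2.1]{BNfixed}. Near a point whose first two coordinates are $(\frac12,\eps)$, the cuts from the splits with normals $(1,j,0,\ldots,0)$ depend quadratically on $j$. We take $\eps$ doubly exponentially small and arrange that the split with $j=t/\eps$ tests whether $(t,t^2)\in\Pi$.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=2cm,y=2cm,font=\small,line join=round]
 \filldraw[fill=gray!18] (-.8,.9)--(-.4,.36)--(.3,.09)--(.75,.8)--(.3,1.05)--cycle;
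 \draw[thick] plot[domain=-1:1,samples=40] (\x,{(\x)*(\x)});
 \fill (.3,.09) circle(1.7pt);
 \node at (0,.65) {$\Pi$};
 \begin{scope}[shift={(3,0)}]
  \filldraw[fill=gray!18] (-.8,.9)--(-.4,.36)--(.25,.28)--(.75,.8)--(.3,1.05)--cycle;
  \draw[thick] plot[domain=-1:1,samples=40] (\x,{(\x)*(\x)});
  \draw[dashed] plot[domain=-.95:.95,samples=40] (\x,{(\x)*(\x)+.13});
  \node at (0,.65) {$\Pi$};
 \end{scope}
\end{tikzpicture}
\caption{If the instance has a solution, then $\Pi$ touches the parabola and $\SC(Q)=\varnothing$ (left). Otherwise $\Pi$ lies above the dashed curve $w=t^2+\eps$ and $\SC(Q)\ne\varnothing$ (right).}\label{fig:parabola}
\end{figure}

\section{Simulating a recursion by split rounds}\label{sec:sim}

Let $S$ be a polytope and $x\in S$. An integer vector $\pi$ \emph{spares $x$ in $S$} if $\pi^\top x\in\Z$, or if $x$ is a convex combination of points of $S$ outside the open strip of $\pi$ that contains $x$. Thus $x\in\SC(S)$ if and only if every $\pi$ spares $x$. Each of the following conditions implies that $\pi$ spares $x$.
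\begin{enumerate}
\item[(S1)] The point $x$ is a convex combination of points of $S$ at which $\pi$ takes integer values.
\item[(S2)] There is a vector $d$ with $x\pm d\in S$ and $|\pi^\top d|\ge1$.
\end{enumerate}
If $\varphi$ is an affine map with integer coefficients, then pulling splits back along $\varphi$ gives
\begin{equation}\label{eq:proj}
\varphi(\SC(S))\subseteq\SC(\varphi(S)).
\end{equation}

Let $K\ge1$, and let $X_j=[-8,8]^{d_j}$ for $0\le j\le K$. Throughout, $\sigma\in\{+,-\}$ is a sign, which we identify with $\pm1$. A \emph{recursion} consists of rational polytopes $Q_0\subseteq X_0$ and $D_j^\sigma\subseteq X_j\times X_{j-1}$ for $1\le j\le K$, given by integer linear systems, such that
\begin{enumerate}
\item[(R1)] the projection of each $D_j^\sigma$ onto its first factor is all of $X_j$;
\item[(R2)] $0\in Q_0$, and $(0,0)\in D_j^\sigma$ whenever $j<K$.
\end{enumerate}
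It defines the polytopes
\[
Q_j=\{\zeta\in X_j:\text{for each $\sigma$ there is $\zeta'\in Q_{j-1}$ with $(\zeta,\zeta')\in D_j^\sigma$}\}.
\]
Let $Y^\sigma=\{y\in\Z^{d_K}:(y,0)\in D_K^\sigma\}$. An \emph{anchor} is a point of $\frac12\Z^{d_K}$ that belongs to both $\conv Y^+$ and $\conv Y^-$. By (R2), every anchor lies in $Q_K$. This section proves the following result.

\begin{proposition}\label{prop:sim}
From a recursion one can construct in polynomial time a polytope $P\subseteq[-9,9]^n$, whose variables include $y\in\R^{d_K}$, and a map $\iota:\R^{d_K}\to\R^n$ that assigns fixed values to the other variables, with the following properties.
\begin{enumerate}
\item[(a)] The projection of $\SC^K(P)$ onto $y$ is $Q_K$, and $\iota(Q_K)\subseteq\SC^K(P)$.
\item[(b)] Let $y^*$ be a convex combination of anchors. Let $\pi\in\Z^n$, and let $\pi'$ be its restriction to $y$. If $\pi'$ spares $y^*$ in $Q_K$, then $\pi$ spares $\iota(y^*)$ in $\SC^K(P)$.
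\end{enumerate}
\end{proposition}

\subsection{The polytope}
The variables of $P$ and their bounds are as follows:
\begin{itemize}
\item \emph{registers} $z_j\in[-9,9]^{d_j}$ for $0\le j\le K$, where $y=z_K$;
\item \emph{flags} $f_j^0,f_j^1\in[0,8]$ for $0\le j<K$;
\item \emph{level selectors} $u_j^+,u_j^-\in[0,1]$ for $1\le j\le K$;
\item \emph{clock selectors} $v_j\in[0,1]$ and \emph{clock values} $h_j\in[-1,1]$ for $1\le j\le K+1$.
\end{itemize}
We call the index $j$ the \emph{level}. Put $h_0=1$ and $f_K^0=0$, and write $z_j^\theta=(-1)^\theta z_j$ for $\theta\in\{0,1\}$. The equation $f_j^\theta=0$ will assert that $z_j^\theta\in Q_j$. For a polytope $S$ with defining inequalities $a_i^\top x\le b_i$, let $\viol_S(x)=\max\{0,\max_i(a_i^\top x-b_i)\}$. Besides the bounds, $P$ has the constraints
\begin{gather}
|h_j-h_{j-1}|\le2(1-v_j),\qquad |h_j+h_{j-1}|\le2v_j\qquad(1\le j\le K+1),\label{eq:clock}\\
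\viol_{Q_0}(z_0^\theta)\le Mf_0^\theta,\label{eq:base}\\
\viol_{D_j^\sigma}(z_j^{\theta'},z_{j-1}^\theta)+f_{j-1}^\theta
\le M\bigl(f_j^{\theta'}+|u_j^\sigma-\theta|+1-|h_{j-1}|\bigr)\qquad(1\le j\le K).\label{eq:link}
\end{gather}
They are imposed for all $\sigma$ and all $\theta,\theta'\in\{0,1\}$, except that only $\theta'=0$ is used when $j=K$. The integer $M\ge16$ is chosen so that the left sides of~\eqref{eq:base} and~\eqref{eq:link} are at most $M/2$ within the bounds. On $[0,1]$, the function $|u-\theta|$ is either $u$ or $1-u$. Each left side is therefore a maximum of affine functions and each right side is a minimum of at most two, so the constraints form a linear system of polynomial size.

We call~\eqref{eq:link} a \emph{link} of level $j$, and $1-|h_{j-1}|$ its \emph{clock term}. The clock term keeps the link from taking effect before round $j-1$.

\begin{lemma}\label{lem:sound}
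For $0\le j\le K$, every point of $\SC^j(P)$ with $f_j^{\theta'}=0$ has $z_j^{\theta'}\in Q_j$.
\end{lemma}
\begin{proof}
For $j=0$ this is~\eqref{eq:base}. Let $j\ge1$. By sequential convexification~\cite{Balas98}, every point of $\SC^{j-1}(P)$ is a convex combination of points of $P$ with $v_1,\ldots,v_{j-1}\in\{0,1\}$. At those points~\eqref{eq:clock} gives $|h_{j-1}|=1$. Hence the links of level $j$ hold on $\SC^{j-1}(P)$ without their clock terms.

Fix $\sigma$. A point of $\SC^j(P)$ with $f_j^{\theta'}=0$ is a convex combination of points of $\SC^{j-1}(P)$ with $u_j^\sigma\in\{0,1\}$. Since flags are nonnegative, these points also have $f_j^{\theta'}=0$. At one with $u_j^\sigma=\theta$, the link gives $(z_j^{\theta'},z_{j-1}^\theta)\in D_j^\sigma$ and $f_{j-1}^\theta=0$. Then $z_{j-1}^\theta\in Q_{j-1}$ by induction. The condition for $\sigma$ in the definition of $Q_j$ is convex, so it holds at the original point.
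\end{proof}

\subsection{The first $K$ rounds}
We now exhibit points that survive. A \emph{configuration} is a point within the bounds whose flags are integers, whose selectors lie in $\{0,\frac12,1\}$, and whose clock values are $h_j=\prod_{i\le j}(2v_i-1)$. Every configuration satisfies~\eqref{eq:clock}. A selector is \emph{open} if it equals $\frac12$, and \emph{closed} otherwise. By the choice of $M$, a link holds at a configuration whenever $f_j^{\theta'}>0$, or $u_j^\sigma$ is open, or one of $v_1,\ldots,v_{j-1}$ is open. Let $o_j$ be the number of open selectors among $v_1,\ldots,v_j$.

To \emph{close} an open selector of $x$ is to write $x$ as the midpoint of two configurations in which that selector is $0$ and $1$ and the other selectors are unchanged. Unless stated otherwise, the registers and flags are also unchanged. This is possible because $h_j$ is multilinear in the clock selectors. We use the following parity argument, which follows Cornu\'ejols and Li~\cite{CL02}. Suppose $\pi^\top x\in\frac12+\Z$, and we close a selector whose coefficient in $\pi$ is odd without changing the contribution of the registers to $\pi^\top x$. Flags and clock values are integers, so $\pi$ takes integer values at both new configurations, as (S1) requires.

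The first survival lemma places no condition on the registers. It describes the position after a round has been wasted.

\begin{lemma}\label{lem:idle}
Let $1\le j\le K$, and let $x$ be a configuration whose flags of levels below $j$ are positive. Suppose that either \textup{(i)} $j<K$ and both flags of level $j$ are positive, or \textup{(ii)} both $u_j^+$ and $u_j^-$ are open. Then $x\in\SC^r(P)$ for $0\le r<o_j$.
\end{lemma}
\begin{proof}
We use induction on $r$, for all $j$ simultaneously. The positive flags give~\eqref{eq:base} and the links below level $j$. The links of level $j$ hold by (i) or (ii), and the higher links hold because $o_j>0$. Thus $x\in P$.

Let $r\ge1$, so that $x\in\SC^{r-1}(P)$ by induction. By convexity we may assume that the registers are integral. If $\pi^\top x\notin\Z$, then $\pi^\top x\in\frac12+\Z$ and some open selector has an odd coefficient. Close it. If it is one of $u_j^\pm$, the two new configurations satisfy (i) at level $j-1$, and $0\le r-1<o_j-1\le o_{j-1}$. Otherwise they satisfy the same hypotheses as $x$, and $o_j$ has decreased by at most one. In both cases they lie in $\SC^{r-1}(P)$, and (S1) applies.
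\end{proof}

For $0\le j\le K$, we say that a configuration is \emph{at stage $j$ with value $\zeta$} if
\begin{itemize}
\item $z_i\in X_i$ for every $i$, and the level selectors of levels at most $j$ are open;
\item $z_i=0$ and $f_i^0=f_i^1=2$ for every $i<j$;
\item either $j=K$ and $y=\zeta$, or $j<K$, the links of level $j+1$ hold without their clock terms, and $z_j^{\theta'}=\zeta$ and $f_j^{1-\theta'}>0$ for some $\theta'$.
\end{itemize}

\begin{lemma}\label{lem:stage}
Let $x$ be at stage $j$ with value $\zeta$, and let $0\le r<o_{j+1}$. If $\zeta\in Q_j$ or $r<j$, then $x\in\SC^r(P)$.
\end{lemma}
\begin{proof}
We again use induction on $r$. The links below level $j$ have positive flags, and those of level $j$ have open selectors. Those of level $j+1$ hold by assumption, and the higher ones hold because $o_{j+1}>0$. If $j\ge1$, the positive flags give~\eqref{eq:base}. If $j=0$, then $\zeta\in Q_0$ and $f_0^{1-\theta'}>0$, which also gives~\eqref{eq:base}. Thus $x\in P$.

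Let $r\ge1$. Then $j\ge1$, $r-1<o_j$, and $x\in\SC^{r-1}(P)$ by induction. Let $\pi^\top x\notin\Z$. If $\pi$ has a nonzero coefficient on a register coordinate, change that coordinate by $\pm1$. Both resulting configurations lie in $\SC^{r-1}(P)$ by Lemma~\ref{lem:idle}(ii), so (S2) applies.

Suppose instead that $\pi$ vanishes on the registers. Then some open selector has an odd coefficient, and it suffices to close it within $\SC^{r-1}(P)$. Closing a clock selector preserves the stage and the value, so the induction hypothesis applies. Closing $u_i^\sigma$ with $i\ne j$ leads to Lemma~\ref{lem:idle}(ii). It remains to close $u_j^\sigma$. By (R1) there is $\zeta'$ with $(\zeta,\zeta')\in D_j^\sigma$, and if $\zeta\in Q_j$ we choose $\zeta'\in Q_{j-1}$. For $\theta\in\{0,1\}$, modify $x$ by setting
\[
u_j^\sigma=\theta,\qquad z_{j-1}=(-1)^\theta\zeta',\qquad f_{j-1}^\theta=0,\qquad f_{j-1}^{1-\theta}=4.
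\]
The midpoint of these two configurations is $x$. In each of them, the link of level $j$ indexed by $\sigma$, $\theta$, and the $\theta'$ in the definition of the stage (or $\theta'=0$ if $j=K$) has left side zero. Every other link of level $j$ has right side at least $M/2$, even without its clock term. Both configurations are therefore at stage $j-1$ with value $\zeta'$. Since $r-1<o_j$, and $\zeta'\in Q_{j-1}$ or $r-1<j-1$, they lie in $\SC^{r-1}(P)$.
\end{proof}

\subsection{One further round}
With $K+1$ rounds available, one round can be spent on a register, and the preceding argument fails. Anchors avoid this difficulty because they need no fractional values in the lower registers. A configuration is \emph{blank} if $y\in X_K$, all other registers are zero, and
\[
f_{j-1}^\theta=8\,|u_j^+-\theta|\,|u_j^--\theta|\qquad(1\le j\le K,\ \theta\in\{0,1\}).
\]
These flags are integers and are multilinear in the selectors. When we close a selector of a blank configuration, we update the flags so that both new configurations are blank. Since $f_{j-1}^\theta\le M|u_j^\sigma-\theta|$, condition (R2) shows that a blank configuration satisfies~\eqref{eq:base} and all links below level $K$. It also satisfies the links of level $K$ with sign $\sigma$ if $(y,0)\in D_K^\sigma$.

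\begin{lemma}\label{lem:blank}
Let $x$ be a blank configuration with $i\ge1$ closed selectors, counting both kinds.
\begin{enumerate}
\item[(a)] Suppose $y\in Y^\sigma$, where $u_K^\sigma$ is closed or both $u_K^\pm$ are open. Then $x\in\SC^r(P)$ for $0\le r\le K-i$.
\item[(b)] If $y$ is an anchor, then $x\in\SC^r(P)$ for $0\le r\le K+1-i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If all level selectors are open, then $x$ is at stage $K$. Lemma~\ref{lem:stage} applies because $r<K$ and $r<K+1-i=o_{K+1}$. Otherwise, fix a closed level selector that is either $u_K^\sigma$ or of level below $K$. Consider all blank configurations with this $y$ in which the fixed selector is closed and at most $K$ selectors are closed in total. Each belongs to $P$. Indeed, either one of $v_1,\ldots,v_{K-1}$ is open, or the fixed selector is the only closed level selector, and in both cases the links of level $K$ hold. Their registers are integral, so whenever $\pi$ takes a fractional value at one of them, we can close a selector with an odd coefficient. Induction on $r$ and (S1) prove the claim.

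(b) We have $x\in P$, since $(y,0)\in D_K^+\cap D_K^-$. Let $r\ge1$ and $\pi^\top x\notin\Z$. As $y$ is half-integral, $\pi^\top x\in\frac12+\Z$. If an open selector has an odd coefficient, close it and use induction on $r$. Otherwise the variables other than $y$ contribute an integer to $\pi^\top x$. Choose $\sigma$ so that $u_K^\sigma$ is closed, if possible, and write $y$ as a convex combination of points of $Y^\sigma$. Keeping the other variables fixed, we obtain configurations at which $\pi$ is integral. They lie in $\SC^{r-1}(P)$ by (a), so (S1) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
Let $\iota(y)$ have all selectors open, all flags equal to $2$, and all lower registers and clock values equal to zero. For $y\in X_K$, this configuration is blank, and it is at stage $K$ with $o_{K+1}=K+1$. Lemmas~\ref{lem:sound} and~\ref{lem:stage} give (a).

For (b), suppose first that $\pi$ is even on every selector. Then $\pi^\top\iota(y)-\pi'^\top y$ is an integer constant, and the claim follows from (a). Now suppose that some selector has an odd coefficient. For each anchor $y$, the point $\iota(y)$ lies in $\SC^K(P)$. If $\pi$ is not integral there, closing that selector gives two points at which it is integral, and they lie in $\SC^K(P)$ by Lemma~\ref{lem:blank}(b). Thus (S1) applies to $\iota(y^*)$.
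\end{proof}

\section{Guessing a word with one split}\label{sec:guess}

We reduce from the bounded Post correspondence problem. An instance consists of pairs $(A_l,B_l)$, $1\le l\le m$, of nonempty words over $\{1,2\}$, and an integer $k\ge1$ in unary. Let $T=2^k$. A \emph{match} is a sequence $l_1,\ldots,l_s$ with $1\le s\le T$ and $A_{l_1}\cdots A_{l_s}=B_{l_1}\cdots B_{l_s}$. Deciding whether a match exists is $\NEXP$-hard; see~\cite{Lutz04}. Indeed, the standard reduction from Turing machines~\cite[Section~5.2]{Sipser} applies to nondeterministic machines. It turns an accepting computation into a sequence of indices whose length is polynomial in the running time and the input length, and it admits no matching sequence of any length if the machine does not accept.

\subsection{A polygon above the parabola}
Add a pair $(A_0,B_0)$ of empty words, so that every match can be padded to length $T$. For a word $A$ with value $[A]$ in base three, let $\phi_A(x)=([A]+x)/3^{|A|}$. This map sends $[0,1]$ into itself and prepends $A$ to a ternary expansion. Let $N$ be the least power of two greater than $3m$. Consider the following linear system, where $1\le i\le T$, $0\le l\le m$, and $\alpha_0=\beta_0=t_0=w_0=0$:
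\begin{equation}\label{eq:lp}
\begin{gathered}
0\le\tau_{il}\le\lambda_{il},\qquad \sum_l\lambda_{il}=1,\qquad \sum_l\tau_{il}=t_{i-1},\\
Nt_i=t_{i-1}+3\sum_l l\lambda_{il},\qquad N^2w_i=w_{i-1}+\sum_l(6l\tau_{il}+9l^2\lambda_{il}),\\
|\alpha_i-\phi_{A_l}(\alpha_{i-1})|\le1-\lambda_{il},\qquad |\beta_i-\phi_{B_l}(\beta_{i-1})|\le1-\lambda_{il},\\
0\le\alpha_i\le1,\qquad0\le\beta_i\le1,\qquad \alpha_T=\beta_T\ge\tfrac13.
\end{gathered}
\end{equation}
The vector $\lambda_i$ chooses the pair used in step $i$, the number $t_i$ records the choices in base $N$, and $w_i$ stands for $t_i^2$. The solutions form a polytope, possibly empty. Let $\Pi$ be its image under
\[
t=\frac{1+t_T}{32},\qquad w=\frac{1+2t_T+w_T}{1024},
\]
so that $w-t^2=(w_T-t_T^2)/1024$. Put $\delta=N^{-T}/32$ and $\eps=2^{-cT}$. Here $c$ is a sufficiently large integer, given by a fixed polynomial in the total length of the words. It does not depend on $k$. In particular, we require $\eps\le\delta^2/4$, which implies $\eps\le2^{-12}$ and $\delta/\eps\in\Z$.

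\begin{lemma}\label{lem:polygon}
Every $(t,w)\in\Pi$ satisfies $\frac1{32}\le t\le\frac1{16}$ and $w\ge t^2$. Each match gives a point $(t,t^2)\in\Pi$ with $t\in\delta\Z$, and distinct matches of length $T$ give distinct points. If there is no match, then $w\ge t^2+\eps$ on $\Pi$.
\end{lemma}
\begin{proof}
By induction, $0\le t_i\le1$, which gives the bounds on $t$. Expanding the second line of~\eqref{eq:lp} and using the first, we obtain
\[
N^2(w_i-t_i^2)-(w_{i-1}-t_{i-1}^2)
=\sum_{l>l'}(l-l')\bigl(9(l-l')\lambda_{il}\lambda_{il'}+6\tau_{il}\lambda_{il'}-6\lambda_{il}\tau_{il'}\bigr).
\]
The right side is at least $3\sum_{l>l'}\lambda_{il}\lambda_{il'}$, and it vanishes when $\lambda_i$ is a unit vector. Hence $w\ge t^2$, with equality exactly when every $\lambda_i$ is a unit vector.

Suppose $\lambda_i$ selects the index $l_i$ for each $i$. Then the constraints other than $\alpha_T=\beta_T\ge\frac13$ have a unique solution. In it, $\alpha_T$ and $\beta_T$ have the ternary expansions $0.A_{l_T}\cdots A_{l_1}$ and $0.B_{l_T}\cdots B_{l_1}$, and $t_T$ has the digits $3l_T,\ldots,3l_1$ in base $N$. The words contain no digit zero, so $\alpha_T=\beta_T\ge\frac13$ holds if and only if $l_T,\ldots,l_1$ is a padded match. This proves the second assertion.

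If there is no match, the concave function $w-t^2$ is positive on the solutions of~\eqref{eq:lp}. If there are any solutions, it attains its minimum at a vertex. The system has $(2m+6)T$ variables, and each row, after clearing denominators, has a norm whose logarithm is polynomial in the length of the words. By Cramer's rule and Hadamard's inequality, the coordinates of a vertex have a common denominator at most $2^{c_0T}$, where $c_0$ is polynomial in that length. Thus $w-t^2\ge2^{-2c_0T-10}\ge\eps$ when $c\ge2c_0+10$.
\end{proof}

\subsection{A polytope in dimension five}
For $y\in\R^5$, write $p=y_1-\frac12$, $\eta=y_2/\eps$, $\xi_+=y_5$, and $\xi_-=1-y_5$. Each $(t,w)\in\Pi$ gives a wedge, consisting of the two inequalities
\begin{equation}\label{eq:wedge}
\sigma(p+t\eta+t)\le\frac{1+\eta}4+2(w-\eps)+\frac{y_3}8+ty_4.
\end{equation}
For each sign, define the polytopes
\begin{align*}
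U^\sigma&=\{y\in[-8,8]^5:\ \xi_\sigma\ge0,\ \ y_3\le16\xi_\sigma,\ \ y_4-2p\le16\xi_\sigma\},\\
S^\sigma&=\{y\in U^\sigma:\ y_2=\eps,\ \text{and \eqref{eq:wedge} holds with sign $\sigma$ for all $(t,w)\in\Pi$}\},\\
E^\sigma&=\{y\in U^\sigma:\ 0\le y_2\le16\xi_\sigma,\ \ \sigma p-y_3/8+|y_4|/16\le1/6\}.
\end{align*}
Let $Q^\sigma=\conv(S^\sigma\cup E^\sigma)$ and $Q=Q^+\cap Q^-$. On $E^\sigma$ we have $\eta\ge0$ and
\[
\sigma p-\frac{y_3}8-ty_4+\sigma t(\eta+1)\le\frac16+\frac{1+\eta}{16}\le\frac{1+\eta}4.
\]
Since $w\ge2^{-10}\ge\eps$, inequality~\eqref{eq:wedge} with sign $\sigma$ holds on $E^\sigma$. Hence $Q$ lies in every wedge. Moreover, every point of $Q$ satisfies $y_2\ge0$ and
\begin{equation}\label{eq:pins}
\max\{y_2-\eps,\ y_3,\ y_4-2p\}\le16\min\{y_5,1-y_5\}.
\end{equation}

\begin{lemma}\label{lem:yes}
The polytope $Q$ contains no integer point. If there is a match, then $\SC(Q)=\varnothing$.
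\end{lemma}
\begin{proof}
By~\eqref{eq:pins}, the split $(e_5,0)$ gives the cuts
\begin{equation}\label{eq:three}
\eta\le1,\qquad y_3\le0,\qquad y_4-2p\le0.
\end{equation}
An integer point of $Q$ would therefore have $y_2=0$, and so would lie in $E^+\cap E^-$. As $y_3\le0$, this gives $|p|\le1/6$, which is impossible for integral $y_1$.

If there is a match, choose $(t,t^2)\in\Pi$ with $t/\eps\in\Z$. Let $W$ be the right side of~\eqref{eq:wedge} for this point, and let $\ell=p+t\eta$. Then $W\ge|\ell+t|$ on $Q$. The split with normal $(1,t/\eps,0,0,0)$ and offset $0$ deletes the strip $|\ell|<\frac12$. Outside this strip $|\ell+t|\ge\frac12+2t\ell$, because
\[
\pm(\ell+t)-\tfrac12-2t\ell=(\pm\ell-\tfrac12)(1\mp2t).
\]
Thus $W\ge\frac12+2t\ell$ is a split cut. Since $w=t^2$, it reads
\[
(\tfrac14-2t^2)(\eta-1)+\frac{y_3}8+t(y_4-2p)\ge2\eps,
\]
which contradicts~\eqref{eq:three}.
\end{proof}

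For the converse we follow a single point. Let
\[
y^0=(\tfrac12,0,0,0,\tfrac12),\qquad y^1=y^0+e_2,\qquad y^*=(1-\eps)y^0+\eps y^1.
\]
Put $b^+=(0,0,-4,-1,0)$ and $b^-=(1,0,-4,1,1)$. Substitution shows that the integer points $b^\sigma$, $2y^0-b^\sigma$, and $2y^1-b^\sigma$ lie in $E^\sigma$. Hence
\begin{equation}\label{eq:anchors}
y^0,y^1\in\conv(E^+\cap\Z^5)\cap\conv(E^-\cap\Z^5),
\end{equation}
and in particular $y^0,y^1,y^*\in Q$. We also have
\begin{equation}\label{eq:room}
y^0\pm d\in Q\quad\text{and}\quad y^*\pm d\in Q\qquad\text{for }d\in\{e_1/6,\ e_3,\ e_4,\ e_5/2\}.
\end{equation}
Indeed, the points $y^*\pm e_5/2$ lie in $S^+\cap S^-$, and all the others lie in $E^+\cap E^-$.

For $|s|<\frac12$ and $\rho=\pm1$, consider the point
\[
q^\rho(s)=\bigl(\tfrac12+\tfrac\rho2-s,\ \ \eps,\ \ 16s^2-8\rho s,\ \ 2\rho-4s,\ \ \tfrac12\bigr)\in U^+\cap U^-.
\]
Its slack in~\eqref{eq:wedge} is
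\begin{equation}\label{eq:slack}
\begin{cases}
2(w-t^2-\eps)+2(t-s)^2&\text{if }\sigma=\rho,\\
2(w-t^2-\eps)+2(t-s+\rho/2)^2+\frac12+2\rho t&\text{if }\sigma=-\rho.
\end{cases}
\end{equation}
The second expression is at least $\frac38-2\eps>0$. Therefore $q^\rho(s)\in Q$ if and only if
\begin{equation}\label{eq:test}
w-t^2+(t-s)^2\ge\eps\qquad\text{for all }(t,w)\in\Pi.
\end{equation}

\begin{lemma}\label{lem:no}
If $\pi\in\Z^5$ does not spare $y^*$ in $Q$, then $\pi=\pm(1,s/\eps,0,0,0)$ for some $s$ with $|s|<\frac12$ that violates~\eqref{eq:test}. In particular, $y^*\in\SC(Q)$ if there is no match.
\end{lemma}
\begin{proof}
By~\eqref{eq:room} and (S2), we have $\pi_3=\pi_4=0$. If $\pi_1+\pi_5$ were even, then $\pi$ would be integral at $y^0$ and $y^1$, and (S1) would apply. Thus $\pi^\top y^0$ and $\pi^\top y^1$ belong to $\frac12+\Z$. Let $\Sigma$ be the open strip of $\pi$ containing $y^*$, and put $s=\eps\pi_2$. The point $y^i$ lies in $\Sigma$ exactly when $|\pi^\top(y^i-y^*)|<\frac12$. Hence $y^1\notin\Sigma$ if $\pi_2\ne0$, and $y^0\notin\Sigma$ if $|s|\ge\frac12$. At least one of these points lies in $\Sigma$, so $|s|<\frac12$ and $\Sigma=\{y:|\pi^\top(y-y^0)|<\frac12\}$.

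If $\pi_5\ne0$ or $|\pi_1|\ge3$, then $|\pi^\top d|\ge\frac12$ for $d=e_5/2$ or $d=e_1/6$. In that case $y^*$ is a convex combination of points of $Q\setminus\Sigma$: take $y^*\pm d$ if $\pi_2=0$, and take $y^0\pm d$ and $y^1$ otherwise. Consequently $\pi_5=0$ and $\pi_1=\pm1$. Replacing $\pi$ by $-\pi$ if necessary, assume $\pi_1=1$, so that $\Sigma=\{|p+s\eta|<\frac12\}$. The points $q^{\pm1}(s)$ lie on the boundary of $\Sigma$, and
\[
y^*=(\tfrac12+s)\,q^{1}(s)+(\tfrac12-s)\,q^{-1}(s).
\]
They cannot both belong to $Q$, so~\eqref{eq:test} fails. If there is no match,~\eqref{eq:test} holds for every $s$ by Lemma~\ref{lem:polygon}.
\end{proof}

\subsection{A recursion for the polytope}
The system~\eqref{eq:lp} is exponentially large, but it repeats the same constraints in every step. Its dual has the same form, which allows us to describe $Q$ by doubling.

\begin{lemma}\label{lem:rec}
One can construct in polynomial time a recursion with $K=k+1$ and $Q_K=Q$ for which $y^0$ and $y^1$ are anchors. The polytopes $Q_0$, $D_1^\sigma=\cdots=D_k^\sigma$, and $D_K^\sigma$ do not depend on $k$.
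\end{lemma}
\begin{proof}
Collect the variables of step $i$ in a vector $x_i$, with $x_0=0$. Then~\eqref{eq:lp} has the form $Fx_{i-1}+Gx_i\ge g$ for $1\le i\le T$, together with $Hx_T\ge g'$. For $\gamma\in\R^3$, write $\gamma^\top(1,t,w)=\psi_0(\gamma)+\psi(\gamma)^\top x_T$, where $\psi_0$ and $\psi$ are linear. By linear programming duality, $\gamma^\top(1,t,w)\ge0$ holds on $\Pi$ if and only if the system
\begin{gather}
\omega_i\ge0,\quad \kappa_{i-1}=-F^\top\omega_i,\quad \kappa_i=G^\top\omega_i,\quad a_i=a_{i-1}+g^\top\omega_i\qquad(1\le i\le T),\label{eq:step}\\
\omega'\ge0,\quad a_0=0,\quad \kappa_T+H^\top\omega'=\psi(\gamma),\quad a_T+g'^\top\omega'+\psi_0(\gamma)\ge0\label{eq:end}
\end{gather}
has a solution. This remains true when $\Pi=\varnothing$. Indeed, the homogeneous version of~\eqref{eq:lp} has only the zero solution, so every linear form is a nonnegative combination of the rows, and one can then add a large multiple of a certificate of infeasibility. If $\|\gamma\|_\infty\le8$ and a solution exists, Cramer's rule and Hadamard's inequality give one with all entries at most $2^{c_1T}$ in absolute value, where $c_1$ is polynomial in the length of the words. We take $c\ge c_1$. By homogeneity, the system for $\eps\gamma$ then has a solution with entries in $[-1,1]$.

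A \emph{state} $\chi_i$ is a vector with entries in $[-8,8]$, consisting of $\omega_i$, $\kappa_i$, $a_i$, a vector $\gamma_i\in\R^3$, a number $\nu_i$, and some spare coordinates. Let $C$ be the polytope of pairs $(\chi_{i-1},\chi_i)$ that satisfy step $i$ of~\eqref{eq:step}, as well as
\[
\gamma_i=2^{-c}\gamma_{i-1},\qquad \nu_{i-1}=\nu_i=0.
\]
It does not depend on $i$, and it contains zero. A \emph{path} is a sequence of states in which consecutive pairs belong to $C$. Along a path $\chi_0,\ldots,\chi_T$ we have $\gamma_T=\eps\gamma_0$.

The spare coordinates of $\chi_0$ hold $\omega'$, a number $\mu$, and a vector $y'\in\R^5$. Let $\mathcal B^\sigma$ be the linear system in $(y,\chi_0,\chi_T)$ consisting of~\eqref{eq:end} with $\gamma=\gamma_T$ and
\begin{gather*}
0\le\mu\le1,\qquad y'\in\mu U^\sigma,\qquad y-y'\in(1-\mu)E^\sigma,\qquad y_2'=(\gamma_T)_3,\\
\gamma_0=\Bigl(\frac\mu4-y_2'+\frac{y_3'}{16}-\frac{\sigma(2y_1'-\mu)}4,\ \ \frac{y_4'}2-\sigma\mu,\ \ \mu\Bigr).
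\end{gather*}
On a path of length $T$ these constraints give $y_2'=\eps\mu$. For such $y'\in\mu U^\sigma$ we have $\|\gamma_0\|_\infty\le8$, and for $\mu>0$ the number $\gamma_0^\top(1,t,w)$ is $\mu/2$ times the slack of~\eqref{eq:wedge} at $y'/\mu$. It follows that $y\in Q^\sigma$ if and only if $\mathcal B^\sigma$ holds for the ends of some path of length $T$. When $y\in E^\sigma$, it holds with $\chi_0=\chi_T=0$.

Write $\mathcal B^\sigma$ as a system of $\le$ inequalities and add $M'\nu_0$ to every right side. This has no effect on paths, where $\nu_0=0$. For $M'$ of polynomial encoding length, every $y\in[-8,8]^5$ satisfies the relaxed system with $\nu_0=1$ and all other state coordinates zero.

For $j\le k$, let $X_j$ consist of triples of states, and call the first and third states the \emph{ends} of a triple. Let $Q_0$ be the set of triples whose ends form a pair in $C$. For $1\le j\le k$, let $(\zeta,\zeta')\in D_j^+$ if the ends of $\zeta'$ are the first two states of $\zeta$, and let $(\zeta,\zeta')\in D_j^-$ if they are the last two. By induction, two states are the ends of a triple in $Q_j$ if and only if a path of length $2^j$ joins them. Finally, let $(y,\zeta')\in D_K^\sigma$ if $y\in[-8,8]^5$ and the ends of $\zeta'$ satisfy the relaxed system $\mathcal B^\sigma$. Then (R1) and (R2) hold, and $Q_K=Q^+\cap Q^-$. Since $Y^\sigma\supseteq E^\sigma\cap\Z^5$, the points $y^0$ and $y^1$ are anchors by~\eqref{eq:anchors}.
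\end{proof}

\section{The complexity of the rank}\label{sec:complexity}

Two further steps are needed for Theorem~\ref{thm:main}. The first moves the construction into the unit cube by writing each variable as a long sum of binary variables. Splits on the individual summands turn out to be of no use for a prescribed number of rounds.

\begin{lemma}\label{lem:cube}
Let $P\subseteq[-9,9]^n$ be a polytope, let $R\ge1$, and put $q=24R+36$. Define $\varphi:\R^{nq}\to\R^n$ by $\varphi(b)_l=\sum_{i=1}^qb_{li}-q/2$, and let $\widehat P=\{b\in[0,1]^{nq}:\varphi(b)\in P\}$. Then $\varphi(\SC^r(\widehat P))=\SC^r(P)$ for $0\le r\le R$.
\end{lemma}
\begin{proof}
One inclusion follows from~\eqref{eq:proj}. For the other, call $b_{l1},\ldots,b_{lq}$ a \emph{block}. A \emph{pattern of size $s$} fixes at most $s\le8R$ coordinates in each block to $0$ or $1$. The \emph{lift} of $x\in P$ for this pattern gives the free coordinates of each block a common value, chosen so that $\varphi(b)=x$. This value differs from $\frac12$ by at most $(9+4R)/(q-8R)=\frac14$. We prove by induction on $r$ that every lift $b$ of a point $x\in\SC^r(P)$ for a pattern of size $8(R-r)$ lies in $\SC^r(\widehat P)$. The case $r=0$ is clear.

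Let $r\ge1$, and let $J$ contain at most eight free coordinates from each block. Prescribe any values in $[0,1]$ on $J$, and give the remaining free coordinates of each block the common value that makes $\varphi=x$. The resulting point is affine in the prescribed values. It is therefore a convex combination of lifts of $x$ for the patterns that also fix $J$, and it lies in $\SC^{r-1}(\widehat P)$ by induction.

Let $\pi$ be an integer vector. Suppose some block contains four disjoint pairs of free coordinates such that $\pi$ has different coefficients on the two members of each pair. Let $d$ be $\frac14$ on the member with the larger coefficient, $-\frac14$ on the other member, and zero elsewhere. Then $\pi^\top d\ge1$, and $b\pm d\in\SC^{r-1}(\widehat P)$ by the preceding paragraph. Thus (S2) applies.

Otherwise, a maximal family of such pairs covers at most six coordinates of each block, and $\pi$ is constant on the other free coordinates of the block. Let $J$ be the set of covered coordinates, and write $b$ as a convex combination of lifts for patterns that also fix $J$. For each of these patterns, the value of $\pi$ at the lift of $x'$ is an affine function of $x'$ with integer coefficients. Since $x\in\SC(\SC^{r-1}(P))$, the lift of $x$ is a convex combination of lifts of points of $\SC^{r-1}(P)$ that avoid any given open strip of $\pi$. These lifts lie in $\SC^{r-1}(\widehat P)$ by induction, so $\pi$ spares $b$.
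\end{proof}

The second step bounds the size of a certificate. Let $S=\{x\in\R^n:Ax\le b\}$ with $A$ and $b$ integral. We use the description of $\SC(S)$ due to Andersen, Cornu\'ejols, and Li~\cite{ACL05}, in the form of~\cite[Theorem~5.5]{CCZ14}. Let $u$ be a vector supported on linearly independent rows of $A$, such that $u^\top A$ is integral and $f=u^\top b-\lfloor u^\top b\rfloor$ is positive. Let $u_+$ and $u_-$ be its positive and negative parts. Then $\SC(S)$ consists of the points of $S$ that satisfy
\begin{equation}\label{eq:mir}
(1-f)\,u_+^\top(b-Ax)+f\,u_-^\top(b-Ax)\ge f(1-f)
\end{equation}
for all such $u$. A polynomial bound on the length of these cuts would not survive polynomially many iterations, so we record a linear one.

\begin{lemma}\label{lem:growth}
Suppose the entries of $A$ and $b$ have absolute value at most $\Delta\ge1$. Then $\SC(S)$ is obtained by using only those $u$ in~\eqref{eq:mir} whose entries lie in $(-1,1)$ and have a common denominator at most $(n\Delta)^n$. The resulting cuts can be scaled to have integer coefficients of absolute value at most $(2n\Delta)^{2n+1}$.
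\end{lemma}
\begin{proof}
Subtract from each $u_i$ the integer obtained by rounding it toward zero. This preserves $f$ and the integrality of $u^\top A$, and it can only strengthen~\eqref{eq:mir} on $S$. Since $u^\top A$ is integral and the rows in the support are independent, Cramer's rule gives a common denominator $D\le(n\Delta)^n$ for $u$ and $f$. Multiplying~\eqref{eq:mir} by $D^2$ yields integer coefficients of absolute value at most $D^2(n\Delta+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove hardness. Given an instance of the bounded Post correspondence problem, apply Proposition~\ref{prop:sim} to the recursion of Lemma~\ref{lem:rec}. The projection of $\SC^K(P)$ is $Q$, so $P$ has no integer point by Lemma~\ref{lem:yes}. If there is a match, then~\eqref{eq:proj} and Lemma~\ref{lem:yes} give $\SC^{K+1}(P)=\varnothing$. If there is none, then Lemma~\ref{lem:no} and Proposition~\ref{prop:sim}(b) give $\iota(y^*)\in\SC^{K+1}(P)$. Now apply Lemma~\ref{lem:cube} with $R=K+1$. The polytope $\widehat P$ lies in the unit cube, has no integer point, and is constructed in polynomial time. Its split rank is at most $K+1$ if and only if there is a match.

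For membership in $\NEXP$, let $P$ and $r$ be arbitrary. The split rank is $O((L+1)^9)$ by~\cite[Theorem~1]{BNrank}, so we accept if $r$ exceeds this bound. We may thus assume that $r$ is polynomial in $L$. The integer hull has a description by inequalities of polynomial length~\cite[Corollary~17.1a]{Sch86}, where we use $0\le-1$ if it is empty. In exponential time we list all inequalities of that length and retain, by integer programming, those valid for $P_I$. The rank is at most $r$ exactly when all retained inequalities hold on $\SC^r(P)$.

Iterating Lemma~\ref{lem:growth} gives a system for $\SC^r(P)$. Each iteration multiplies $\log(2n\Delta)$ by at most $2n+2$, so all coefficients and multipliers have $(2n+2)^rL^{O(1)}$ bits. Each row of this system is derived from the input by a tree of applications of~\eqref{eq:mir}, of depth at most $r$ and with at most $n$ children per node. An inequality valid for $\SC^r(P)$ is implied by at most $n+1$ of these rows. For each retained inequality, we guess these rows and their trees, check every node, and check the implication by linear programming. This takes time $2^{L^{O(1)}}$. Conversely, every inequality derived by such a tree holds on $\SC^r(P)$, so the algorithm accepts only if the rank is at most $r$.
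\end{proof}

\section{The size of the intermediate closures}\label{sec:size}

Lemma~\ref{lem:growth} allows the length of a cut to grow exponentially with the number of rounds. The integer hull itself needs only short inequalities, and hence only exponentially many. Applying the reduction to an instance with many matches shows that neither property holds along the way.

\begin{theorem}\label{thm:size}
For every $k\ge1$ there is a polytope $P_k\subseteq[-9,9]^n$, with $n=\Theta(k)$, defined by $O(k)$ inequalities whose coefficients and right sides are integers bounded by an absolute constant, that has no integer point and has split rank $k+2$. Moreover:
\begin{enumerate}
\item[(a)] Every description of $\SC^{k+1}(P_k)$ by linear inequalities has at least $2^{2^k}$ inequalities. In particular, every rational description contains an inequality of encoding length at least $2^k$.
\item[(b)] Some point of $\SC^{k+1}(P_k)$ satisfies every split cut for $\SC^{k+1}(P_k)$ that comes from a split with $\|\pi\|_\infty\le2^{2^k}$.
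\end{enumerate}
\end{theorem}
\begin{proof}
Take the two pairs of words $(1,1)$ and $(2,2)$, so that all $2^T$ sequences in $\{1,2\}^T$ are matches. Let $P_k$ be the polytope given by Lemma~\ref{lem:rec} and Proposition~\ref{prop:sim}, with $K=k+1$. The polytopes of the recursion do not depend on $k$, and neither does $M$. Hence~\eqref{eq:clock}--\eqref{eq:link} have the stated size. The closure $\SC^K(P_k)$ contains $\iota(y^*)$, while $\SC^{K+1}(P_k)=\varnothing$ by~\eqref{eq:proj} and Lemma~\ref{lem:yes}. Thus the rank is $k+2$.

By Lemma~\ref{lem:polygon}, there are $2^T$ distinct numbers $s\in\delta\Z$ with $(s,s^2)\in\Pi$. Each violates~\eqref{eq:test}, so $q^1(s)\notin Q$. For two such numbers $s\ne s'$, consider the midpoint of $q^1(s)$ and $q^1(s')$. By~\eqref{eq:slack}, its slack in~\eqref{eq:wedge} is positive for $\sigma=-1$, and for $\sigma=1$ it is
\[
2(w-t^2-\eps)+(t-s)^2+(t-s')^2\ge\frac{\delta^2}2-2\eps\ge0.
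\]
The midpoint therefore belongs to $S^+\cap S^-\subseteq Q$. By Proposition~\ref{prop:sim}(a), the $2^T$ points $\iota(q^1(s))$ lie outside $\SC^K(P_k)$, while the midpoint of any two lies inside. A valid inequality can exclude at most one of them. This proves the first assertion of (a). The second follows because there are fewer than $2^T$ binary strings of length less than $T$.

For (b), let $\|\pi\|_\infty\le2^T$, and let $\pi'$ be the restriction of $\pi$ to $y$. If $\pi'=\pm(1,s/\eps,0,0,0)$, then $|s|\le2^T\eps\le\frac1{64}$. Since $t\ge\frac1{32}$ on $\Pi$, we have $(t-s)^2\ge2^{-12}\ge\eps$, and~\eqref{eq:test} holds. By Lemma~\ref{lem:no}, the vector $\pi'$ spares $y^*$ in every case. Proposition~\ref{prop:sim}(b) shows that $\pi$ spares $\iota(y^*)$ in $\SC^K(P_k)$.
\end{proof}

The rounds with short cuts and splits in~\cite[Proposition~1]{BNrank} produce relaxations that contain the corresponding split closures. By Theorem~\ref{thm:size}(b), for any fixed polynomial bound on the encoding length and all large $k$, they need strictly more rounds on $P_k$ than its split rank.

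\section*{AI use disclosure}
This manuscript, including its proofs, was written by an AI system (Claude). It has not been checked by a human reader.

\begin{thebibliography}{99}
\bibitem{ACL05} K.~Andersen, G.~Cornu\'ejols, and Y.~Li, \emph{Split closure and intersection cuts}, Math. Program. \textbf{102} (2005), 457--493.
\bibitem{Balas98} E.~Balas, \emph{Disjunctive programming: properties of the convex hull of feasible points}, Discrete Appl. Math. \textbf{89} (1998), 3--44.
\bibitem{BNrank} A.~Bhardwaj and V.~Narayanan, \emph{A polynomial bound on split rank}, arXiv:2611.16231, 2026.
\bibitem{BNfixed} A.~Bhardwaj and V.~Narayanan, \emph{Split cuts in fixed integer dimensions}, arXiv:2611.02169, 2026.
\bibitem{CapL03} A.~Caprara and A.~N. Letchford, \emph{On the separation of split cuts and related inequalities}, Math. Program. \textbf{94} (2003), 279--294.
\bibitem{Chan13} S.~M. Chan, \emph{Just a pebble game}, Proc. IEEE Conference on Computational Complexity, 2013, 133--143.
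\bibitem{CCZ14} M.~Conforti, G.~Cornu\'ejols, and G.~Zambelli, \emph{Integer programming}, Springer, 2014.
\bibitem{CKS} W.~Cook, R.~Kannan, and A.~Schrijver, \emph{Chv\'atal closures for mixed integer programming problems}, Math. Program. \textbf{47} (1990), 155--174.
\bibitem{CL02} G.~Cornu\'ejols and Y.~Li, \emph{On the rank of mixed $0,1$ polyhedra}, Math. Program. \textbf{91} (2002), 391--397.
\bibitem{Eis99} F.~Eisenbrand, \emph{On the membership problem for the elementary closure of a polyhedron}, Combinatorica \textbf{19} (1999), 297--300.
\bibitem{FR74} M.~J. Fischer and M.~O. Rabin, \emph{Super-exponential complexity of Presburger arithmetic}, Complexity of Computation, SIAM--AMS Proc. \textbf{7} (1974), 27--41.
\bibitem{Lee19} D.~Lee, \emph{On the NP-hardness of deciding emptiness of the split closure of a rational polytope in the $0,1$ hypercube}, Discrete Optim. \textbf{32} (2019), 11--18.
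\bibitem{Lutz04} C.~Lutz, \emph{NExpTime-complete description logics with concrete domains}, ACM Trans. Comput. Log. \textbf{5} (2004), 669--705.
\bibitem{Mat96} T.~Matsui, \emph{NP-hardness of linear multiplicative programming and related problems}, J. Global Optim. \textbf{9} (1996), 113--119.
\bibitem{PV91} P.~M. Pardalos and S.~A. Vavasis, \emph{Quadratic programming with one negative eigenvalue is NP-hard}, J. Global Optim. \textbf{1} (1991), 15--22.
\bibitem{Sav70} W.~J. Savitch, \emph{Relationships between nondeterministic and deterministic tape complexities}, J. Comput. System Sci. \textbf{4} (1970), 177--192.
\bibitem{Sch86} A.~Schrijver, \emph{Theory of linear and integer programming}, Wiley, 1986.
\bibitem{SFM78} J.~I. Seiferas, M.~J. Fischer, and A.~R. Meyer, \emph{Separating nondeterministic time complexity classes}, J. ACM \textbf{25} (1978), 146--167.
\bibitem{Sipser} M.~Sipser, \emph{Introduction to the theory of computation}, 3rd ed., Cengage Learning, 2013.
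\end{thebibliography}
\end{document}
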